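# Optimally Disguised Free-rider Attacks on Model Aggregation: Convergence and Exact Detection Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A free-rider joins a federated learning process without data and forges its updates in order to collect the trained model. Fraboni, Vidal and Lorenzi proved that returning the global model plus noise preserves convergence in expectation to the model of the fair clients. Their attack slows down training, and their theorem gives no guarantee on the disguise. We strengthen the theorem in the same client model, extended to any dimension and to non-commuting Hessians. We construct an attack that converges faster, with no slowdown at any proportion of free-riders when clients are identical. In the scalar setting of the original theorem it also has strictly smaller asymptotic variance. We then prove that its disguise is optimal. The original attack can be detected with errors exponentially small in the number of rounds, whereas the two errors of a test against ours cannot both decay faster than explicit powers. One family of tests attains these powers against every adaptive attack, which determines the exact trade-off between false alarms and misses. We extend the results to free-riders who know neither the curvature nor the noise of the fair clients, to heterogeneous honest clients, and to FedProx.

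## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging parameters that clients have updated on private data. FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020) are the standard schemes. Since the server never sees the data, a client may only pretend to train. Such a free-rider has two goals: training should still lead to the model of the fair clients, and the server should not notice.

Lin et al. (2019) introduced these attacks and studied them empirically. Fraboni et al. (2021) gave a guarantee for the first goal. They modeled local SGD as an Ornstein–Uhlenbeck process, and proved convergence in expectation, with finite asymptotic variance, when free-riders return the global model with or without added noise. Zhu et al. (2021) used the same modeling to design stealthier updates. Returning the global model amounts to lowering the server learning rate, so general analyses of FedAvg also apply to that attack (Karimireddy et al., 2020). For the stationary law of FedAvg itself, see Mangold et al. (2025). Work on the second goal consists of detectors evaluated against particular attacks (Chen et al., 2024; Recasens et al., 2024; Nakamura, 2026; Guo et al., 2026). We know of no earlier free-rider attack with a stealth guarantee against all detectors, and of no matching detector.

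Related questions arise in other fields. Bai et al. (2017) measure the stealth of attacks on control systems by error exponents, and Khojasteh et al. (2018) study attackers who must first learn the system. In sample amplification (Axelrod et al., 2020), a forger enlarges a dataset after seeing all of it. A free-rider, by contrast, commits to an upload at every round. Its cumulative cost is therefore logarithmic, as in universal prediction (Rissanen, 1984) and its Rényi versions (Yagli et al., 2018; Bondaschi and Gastpar, 2025). Our proofs borrow three classical ideas: change of measure to a tilted law (Blahut, 1974), tests built from a least favorable alternative (Huber and Strassen, 1973; Brandão et al., 2020), and mixtures of likelihood ratios (Robbins, 1970).

Our contribution is a version of the theorem of Fraboni et al. that improves the convergence guarantee and achieves the second goal optimally. Consider identical clients and $d$ parameters. Let the fair clients hold $M_J$ samples, let the free-riders declare $M_K$, and put $N=M_J+M_K$. Under our attack the mean converges at the rate of the fair clients alone, for every $M_K$. After $T$ rounds, a server can guarantee false-alarm probability $T^{-a+o(1)}$ and miss probability $T^{-b+o(1)}$ against all attacks, with $a,b>0$, if and only if

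$$\sqrt{M_J\,a}+\sqrt{N\,b}\le\sqrt{d\,M_K/2}.\tag{1}$$

Our attack is what rules out every other pair.

Section 2.3 reviews the earlier attacks. Section 2.4 presents the new attack and the main results, and Sections 2.5 to 2.7 extend them. Section 3 evaluates the formulas on examples. All proofs are in the Appendix.

## 2 Methods

We first fix the model of local training in Section 2.1, and then define attacks and tests in Section 2.2.

### 2.1 Federated learning through model aggregation

Let $J$ be the set of fair clients and $K$ the set of potential free-riders, both nonempty. Client $i$ declares $M_i$ samples and has weight $w_i=M_i/N$, where $N=\sum_{i\in J\cup K}M_i$. Training starts from a fixed $\theta^0\in\mathbb R^d$, and each new global model is the weighted average of the uploads.

An honest client $i$ that receives $\theta$ at round $t$ uploads

$$\theta-H_i(\theta-\theta_i^*)+\xi_{i,t},\qquad \xi_{i,t}\sim\mathcal N(0,\Gamma_i).\tag{2}$$

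The noises are independent, and the matrices are symmetric with $0\prec H_i\preceq I$ and $\Gamma_i\succ0$. We call $(H_i,\Gamma_i)$ the *profile* of the client. For $d=1$ this is the model of Fraboni et al. (2021), with $H_j=1-\eta_j$ and $\Gamma_j=\rho_j^2$. Define

$$H_J=\sum_{j\in J}w_jH_j,\qquad H_K=\sum_{k\in K}w_kH_k,\qquad H=H_J+H_K,$$

$$\Gamma_J=\sum_{j\in J}w_j^2\Gamma_j,\qquad \Gamma=\sum_{i\in J\cup K}w_i^2\Gamma_i,\qquad \theta^*=H_J^{-1}\sum_{j\in J}w_jH_j\theta_j^*,$$

and $\mathcal V(H,\Gamma)=\sum_{s\ge0}(I-H)^s\Gamma(I-H)^s$.

We write $\tilde\theta^t$ for the global model of the federation $J\cup K$, and $\theta^t$ for that of an independent run with the fair clients only. With $w_J=\sum_{j\in J}w_j$, the latter is a linear recursion satisfying

$$\mathbb E\theta^t-\theta^*=(I-H_J/w_J)^t(\theta^0-\theta^*),\qquad \operatorname{Cov}\theta^t\to\mathcal V_{\rm fair}:=\mathcal V(H_J/w_J,\Gamma_J/w_J^2).$$

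### 2.2 Formalizing attacks and their detection

An *attack* is any rule that produces the uploads of $K$ at round $t$ from $\tilde\theta^0,\dots,\tilde\theta^t$ and a random seed shared by $K$. The rule may depend on the weights, the profiles, the horizon and the server's test. It may not depend on $\theta^*$, which is what it means to have no data. When $\theta^*$ varies below, all fair optima are translated together.

Each $k\in K$ has an arbitrary profile $(H_k,\Gamma_k)$ that it tries to imitate. The server sees all individual uploads of rounds $0,\dots,T-1$, and a *test* decides whether to raise an alarm. We write $Q_{\theta^*}$ for the law of these uploads under an attack. We write $P_{\theta^*}$ for their law when every $k\in K$ is honest with $\theta_k^*=\theta^*$. This holds for honest clients in the iid setting, and Section 2.6 relaxes it. The global model of this honest federation is denoted by $\theta_\circ^t$.

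### 2.3 Plain and disguised free-riding

The disguised free-rider of Fraboni et al. uploads $\tilde\theta^t+\xi_{k,t}$, and the plain one omits the noise. In the disguised case,

$$\tilde\theta^{t+1}-\theta^*=(I-H_J)(\tilde\theta^t-\theta^*)+\sum_iw_i\xi_{i,t},$$

so that

$$\mathbb E\tilde\theta^t-\theta^*=(I-H_J)^t(\theta^0-\theta^*),\qquad \operatorname{Cov}[\tilde\theta^t-\theta^t]\to\mathcal V(H_J,\Gamma)+\mathcal V_{\rm fair}.\tag{3}$$

This is their Theorem 3 and Corollary 1, with one correction. Their limit has $H_J$ in place of $H_J/w_J$ inside $\mathcal V_{\rm fair}$, and so overstates the variance. We compare our results with the smaller, corrected value.

These attacks are easy to detect. So is the delta-weights attack of Lin et al. (2019), which repeats the last global update.

**Proposition 1 (Exponential detection).** Suppose that some $k\in K$ uploads $\tilde\theta^t+g_t(\tilde\theta^t-\tilde\theta^{t-1})+\zeta_t$ at each round $t\ge1$, where $g_t\ge0$ is deterministic and $\zeta_t$ is symmetric about $0$ given the past. Then some test of $P_{\theta^*}$ against $Q_{\theta^*}$ has both error probabilities at most $e^{-c\lfloor T/2\rfloor}$, with $c>0$.

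### 2.4 Calibrated free-riding

#### 2.4.1 Estimating the optimum of the fair clients

After round $t$, the free-riders can subtract their own contribution from the global update. This reveals the fair contribution

$$G_t=\tilde\theta^{t+1}-\tilde\theta^t-\sum_{k\in K}w_k(\tilde\theta_k^{t+1}-\tilde\theta^t).$$

Define the information matrices $F_J=H_J\Gamma_J^{-1}H_J$, $F_k=H_k\Gamma_k^{-1}H_k$ and $F_K=\sum_{k\in K}F_k$. Set

$$X_t=\tilde\theta^t+H_J^{-1}G_t,\qquad Y_t=\tilde\theta^t+F_K^{-1}\sum_{k\in K}F_kH_k^{-1}(\tilde\theta_k^{t+1}-\tilde\theta^t).$$

By (2), the $X_t$ are iid $\mathcal N(\theta^*,F_J^{-1})$ under any attack. Under $P_{\theta^*}$ the same holds, and the $Y_t$ are iid $\mathcal N(\theta^*,F_K^{-1})$ and independent of the $X_t$.

Fix $u\in[0,1]$. Put $m_0=\theta^0$ and, for $t\ge1$,

$$m_t=\big(tF_J+u(t-1)F_K\big)^{-1}\Big(F_J\sum_{s=0}^{t-1}X_s+uF_K\sum_{s=1}^{t-1}Y_s\Big).\tag{4}$$

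In *calibrated free-riding*, each $k\in K$ draws $\xi_{k,t}\sim\mathcal N(0,\Gamma_k)$ and uploads

$$\tilde\theta_k^{t+1}=\tilde\theta^t-H_k(\tilde\theta^t-m_t)+\xi_{k,t}.\tag{5}$$

The forged values $Y_s$ carry no new information on $\theta^*$. Giving them weight $u$ keeps the free-riders consistent with their own past uploads, and varying $u$ traces out the optimal trade-off.

#### 2.4.2 Convergence analysis of calibrated free-riding

**Theorem 1 (Convergence).** For every $u\in[0,1]$ and $t\ge1$, calibrated free-riding satisfies

$$\mathbb E\tilde\theta^t-\theta^*=(I-H)^{t-1}(I-H_J)(\theta^0-\theta^*).\tag{6}$$

If $\theta_\circ^t$ is driven by the same noises as $\tilde\theta^t$, then

$$\mathbb E|\tilde\theta^t-\theta_\circ^t|^2\to0,\qquad \mathbb E[\tilde\theta^t-\theta^t]\to0,\qquad \operatorname{Cov}[\tilde\theta^t-\theta^t]\to\mathcal V(H,\Gamma)+\mathcal V_{\rm fair}.\tag{7}$$

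Asymptotically, then, the global model behaves as if the free-riders had data. Since $H_J\prec H\preceq I$, the contraction factor $\|I-H\|$ is strictly smaller than the factor $\|I-H_J\|$ in (3). If all clients have the same $H_i$, then $H=H_J/w_J$ and there is no slowdown. For $d=1$, the function $\mathcal V(h,\Gamma)=\Gamma/(h(2-h))$ is strictly decreasing on $(0,1]$. The variance in (7) is therefore strictly smaller than in (3), for the same disguising noise.

#### 2.4.3 Optimality of the disguise

Let $\kappa_1,\dots,\kappa_d>0$ be the eigenvalues of $F_J^{-1}F_K$, and define

$$a(u)=\frac12\sum_{l=1}^d\frac{\kappa_l(1-u)^2}{(1+u\kappa_l)^2},\qquad b(u)=\frac12\sum_{l=1}^d\frac{\kappa_l(1+\kappa_l)u^2}{(1+u\kappa_l)^2}.$$

**Theorem 2 (Stealth against every test).** Under calibrated free-riding with parameter $u\in[0,1]$, for every $\theta^*$ and $\varepsilon>0$,

$$\liminf_{T\to\infty}\ \inf_{\text{tests}}\Big\{T^{a(u)+\varepsilon}P_{\theta^*}(\text{alarm})+T^{b(u)+\varepsilon}Q_{\theta^*}(\text{no alarm})\Big\}\ge1.$$

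The tests may depend on the attack and on all parameters, including $\theta^*$.

To show that no attack does better, we construct a test. Write $|x|_J^2=x^\top F_Jx$ and $|x|_K^2=x^\top F_Kx$. A linear change of coordinates, applied to $X_t,Y_t,m_t$ and $\theta^*$, gives $F_J=I$ and $F_K=\operatorname{diag}(\kappa_l)$. In these *canonical coordinates*, put $\gamma_l=u\kappa_l$ and $p_{t,l}=t+\gamma_l(t-1)$, and define

$$Z_n(\theta)=\sum_{t=1}^{n-1}\sum_{l=1}^d\frac{\kappa_l}{2}\Big[(Y_{t,l}-\theta_l)^2-\frac{p_{t,l}}{p_{t,l}+\gamma_l}(Y_{t,l}-m_{t,l})^2\Big].\tag{8}$$

This statistic is large when the uploads of $K$ follow the estimate available at the time more closely than they follow $\theta$.

Let $\bar X_t$ be the mean of $X_0,\dots,X_{t-1}$, and let $\bar Y_t$ be the mean of $Y_1,\dots,Y_{t-1}$. Set

$$n=\lfloor T/\log^4T\rfloor,\qquad z=\frac12\sum_l\frac{\kappa_l(1-u)}{(1+\gamma_l)^2}.$$

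The test raises an alarm if

$$Z_n(\bar X_T)>z\log T\qquad\text{or}\qquad\sqrt n\,|\bar Y_n-\bar X_T|_J>\log T.\tag{9}$$

It uses the weights and profiles, but no knowledge of $\theta^*$ or of the attack.

**Theorem 3 (Detection of every attack).** For $u\in(0,1)$ and every ball $B\subset\mathbb R^d$, the test (9) satisfies

$$\sup_{\theta^*}P_{\theta^*}(\text{alarm})\le T^{-a(u)+o(1)},\qquad \sup_{\text{attacks}}\ \frac1{|B|}\int_BQ_{\theta^*}(\text{no alarm})\,d\theta^*\le T^{-b(u)+o(1)}.$$

Some averaging over $\theta^*$ is unavoidable, because a free-rider that happens to guess $\theta^*$ exactly can behave honestly. Call a pair $a,b>0$ *achievable* if some sequence of tests satisfies these two bounds with exponents $a$ and $b$.

**Corollary 1 (Exact trade-off).** A pair $(a,b)$ is achievable if and only if $a\le a(u)$ and $b\le b(u)$ for some $u\in(0,1)$. For clients with identical weights and profiles, this condition is (1).

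### 2.5 Unknown curvature and noise of the fair clients

Formula (4) uses $H_J$ and $\Gamma_J$. Both can be learned during the attack. Suppose that the free-riders know only their own weights and profiles, together with any bound $r>|\theta^*|_K$.

At round $t\ge1$, they regress $G_s$ on $-\tilde\theta^s$, $s<t$, by least squares with an intercept. Let $\hat H_t$ be the slope, $\hat\Gamma_t$ the empirical covariance of the residuals, and $\bar\theta_t,\bar G_t$ the sample means. Put $\hat F_t=\hat H_t^\top\hat\Gamma_t^{-1}\hat H_t$ and

$$\hat X_t=\bar\theta_t+\hat H_t^{-1}\bar G_t,\qquad \hat\Lambda_t=\big(t\hat F_t+u(t-1)F_K\big)^{-1}u(t-1)F_K.$$

Let $\hat m_t$ be the projection of $(I-\hat\Lambda_t)\hat X_t+\hat\Lambda_t\bar Y_t$ onto $\{|x|_K\le r\}$, in the norm $|\cdot|_K$. Set $\hat m_t=0$ if a quantity above is undefined, and $\hat m_0=\theta^0$.

**Theorem 4 (Agnostic free-riders).** If $m_t$ is replaced by $\hat m_t$ in (5), then the three limits (7) and Theorem 2 still hold.

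We do not claim the finite-time formula (6) for this variant.

### 2.6 Heterogeneous honest clients

In non-iid settings, the server must tolerate honest clients with $|\theta_k^*-\theta^*|\le\tau$, for some $\tau\in(0,1]$. The false-alarm probability is then the supremum over all such optima. Free-riders can exploit this tolerance. Let $T_\tau=\lfloor\tau^{-2}\rfloor$. From round $T_\tau$ on, they replace $m_t$ in (5) by the fixed vector

$$m_\infty=m_{T_\tau}+\tau\chi,\qquad \chi\sim\mathcal N(0,I)\ \text{drawn independently}.$$

**Theorem 5 (Heterogeneity caps detection).**

1. This attack satisfies (6). Its asymptotic covariance exceeds that of (7) by $H^{-1}H_K\operatorname{Cov}(m_\infty)H_KH^{-1}$, which vanishes as $\tau\to0$.
2. Let $T'=\min(T,T_\tau)\to\infty$, where $T=\infty$ is allowed. Then Theorem 2 for this attack, and Theorem 3 for the test run on the first $T'$ rounds, hold with $T'$ in place of $T$ in the bounds.

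Observing more than $\tau^{-2}$ rounds therefore does not improve the exponents that the server can guarantee.

### 2.7 FedProx

The proximal term changes the profiles but preserves the form (2).

**Corollary 2 (FedProx).** Suppose that local training follows the Ornstein–Uhlenbeck model with Hessian $A_i\succ0$ and nondegenerate gradient noise. Let the learning rate be $\lambda$, with $E$ epochs, batch size $S$ and proximal parameter $\mu\ge0$. Then all the results above hold with

$$H_i=A_i(A_i+\mu I)^{-1}\big(I-e^{-\lambda(A_i+\mu I)EM_i/S}\big).$$

## 3 Numerical illustration

We evaluate the formulas for the federation sizes used by Fraboni et al.: five fair clients and 1, 5 or 45 free-riders. All clients have equal weights and profiles, with $H_i=0.1\,I$. The entries come from (1), (3), (6) and (7), not from simulations. The fair clients alone need 44 rounds to divide the error of the mean by 100.

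| Number of free-riders | 1 | 5 | 45 |
|---|---|---|---|
| Rounds needed, disguised attack | 53 | 90 | 459 |
| Rounds needed, calibrated attack | 44 | 45 | 45 |
| Limit variance of $\tilde\theta^t$, disguised over calibrated | 1.19 | 1.95 | 9.55 |
| Largest achievable exponent with $a=b$ | $0.023\,d$ | $0.086\,d$ | $0.260\,d$ |

The slow training that they observed with 90% of free-riders is thus a feature of their particular attack. In this model, a server cannot rely on it as a warning sign.

## 4 Conclusion and discussion

We strengthened the convergence theorem for disguised free-riding and determined the best possible disguise. Free-riders can make the global model asymptotically coincide with that of an honest federation. They cannot hide that their early uploads share the early estimation errors of the fair clients.

This suggests a defense: store the uploads and re-examine them once a better estimate of the optimum is available. In the iid setting, running (9) at $T=2^i$ for all large $i$ makes the total false-alarm probability as small as desired. By Theorem 3, it also catches any given attack almost surely, for almost every $\theta^*$.

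Like the original theorem, our results assume quadratic local losses and Gaussian noise. The exponents are asymptotic at fixed dimension, and the test needs the profiles of the clients. Sharp finite-horizon bounds and non-quadratic losses remain open.

## A Complete proofs for FedAvg

Let $\mathcal F_t$ be generated by the uploads before round $t$, and put $e_t=m_t-\theta^*$. Constants $c,C>0$ do not depend on $t$, $T$, $\tau$ or the attack being tested. When working with one canonical coordinate, we drop the index $l$. Formula (4) then reads

$$m_1=X_0,\quad p_1=1,\quad p_{t+1}=p_t+1+\gamma,\quad p_{t+1}m_{t+1}=p_tm_t+X_t+\gamma Y_t.\tag{10}$$

### A.1 Proof of Proposition 1

Let $\beta_t=\tilde\theta^t+g_t(\tilde\theta^t-\tilde\theta^{t-1})$, and define

$$D_t=\tilde\theta^t-H_k(\tilde\theta^t-\theta^*)-\beta_t,\qquad s_t=\operatorname{sign}\langle\tilde\theta_k^{t+1}-\beta_t,D_t\rangle.$$

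Under the attack, $\mathbb E[s_t\mid\mathcal F_t]=0$. Under $P_{\theta^*}$, the vector $\tilde\theta_k^{t+1}-\beta_t$ is conditionally $\mathcal N(D_t,\Gamma_k)$. With $\Phi$ the standard normal distribution function, this gives

$$\mathbb E[s_t\mid\mathcal F_t]\ge2\Phi\big(|D_t|/\|\Gamma_k\|^{1/2}\big)-1.$$

Given $\mathcal F_{t-1}$, the vector $D_t$ is a translate of $-(H_k+g_tI)\tilde\theta^t$, and $\tilde\theta^t$ is Gaussian with covariance $\Gamma$. Since $\det(H_k+g_tI)\ge\det H_k$, the conditional density of $D_t$ is bounded by a constant. Hence $\mathbb E[s_t\mid\mathcal F_{t-1}]\ge2c$ under $P_{\theta^*}$.

Raise an alarm when the average of $s_t$ over odd $t<T$ is below $c$. By the Azuma–Hoeffding inequality, both errors are at most $\exp(-c^2\lfloor T/2\rfloor/2)$. ∎

### A.2 Proof of Theorem 1

**Expected value.** Under (5), $Y_t-\theta^*$ equals $e_t$ plus fresh noise of variance $1/\kappa$. By (10), for $t\ge1$,

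$$e_{t+1}=(1-1/p_{t+1})\,e_t+W_t/p_{t+1},$$

where $W_t$ is centered, independent of $\mathcal F_t$, and of variance $1+u^2\kappa$. Since $\mathbb Ee_1=0$, we have $\mathbb Ee_t=0$ for all $t\ge1$.

In the original coordinates, aggregation gives

$$\tilde\theta^{t+1}-\theta^*=(I-H)(\tilde\theta^t-\theta^*)+H_Ke_t+\sum_iw_i\xi_{i,t}.\tag{11}$$

Taking expectations, with $e_0=\theta^0-\theta^*$, proves (6).

**Variance.** The sequence $v_t=\mathbb Ee_t^2$ satisfies $v_{t+1}\le(1-1/p_{t+1})v_t+C/p_{t+1}^2$. For any $\delta>0$ and all large $t$, it follows that $v_{t+1}-\delta\le(1-1/p_{t+1})(v_t-\delta)$. As $\sum_t1/p_t=\infty$, we get $v_t\to0$.

The process $\theta_\circ^t$ obeys (11) without the term $H_Ke_t$. Therefore

$$\|\tilde\theta^t-\theta_\circ^t\|_{L^2}\le\sum_{s<t}\|I-H\|^{t-1-s}\,\|H_Ke_s\|_{L^2}\to0.$$

Finally, $\mathbb E\theta_\circ^t\to\theta^*$ and $\operatorname{Cov}\theta_\circ^t\to\mathcal V(H,\Gamma)$, and the run $\theta^t$ is independent of $\tilde\theta^t$. This proves (7). ∎

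### A.3 Proof of Theorem 2

**Shifted laws.** For $\mathcal F_t$-measurable vectors $x_t,y_t$, define a law $\mathsf L(x,y)$ on the uploads as follows. Start from the conditional Gaussian laws of $P_{\theta^*}$. At round $t$, shift the mean of each $j\in J$ by $w_j\Gamma_j\Gamma_J^{-1}H_Jx_t$, and the mean of each $k\in K$ by $H_ky_t$.

Given $\mathcal F_t$, the variables $X_t$ and $Y_t$ are then independent, with laws $\mathcal N(\theta^*+x_t,F_J^{-1})$ and $\mathcal N(\theta^*+y_t,F_K^{-1})$. The squared Mahalanobis norms of the shifts sum to $|x_t|_J^2+|y_t|_K^2$. Hence

$$\log\frac{d\mathsf L(x,y)}{d\mathsf L(x',y')}=\mathcal M_T+\frac12\mathcal A_T,\qquad \mathcal A_T=\sum_{t<T}\big(|x_t-x'_t|_J^2+|y_t-y'_t|_K^2\big).\tag{12}$$

Under $\mathsf L(x,y)$, the process $\mathcal M$ is a martingale with predictable variation $\mathcal A$. If $\mathcal A_T=O_p(\log T)$, then $\mathcal M_T=O_p(\sqrt{\log T})$. To see this, stop before $\mathcal A$ exceeds a large multiple of $\log T$ and apply Chebyshev's inequality.

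View $e_t$ as a function of the uploads through (4). Then $P_{\theta^*}=\mathsf L(0,0)$ and $Q_{\theta^*}=\mathsf L(0,e)$. Let $R=\mathsf L(x,y)$, where $(x_0,y_0)=(0,e_0)$ and, in each canonical coordinate for $t\ge1$,

$$y_t=\alpha e_t,\qquad x_t=-\gamma\alpha e_t,\qquad \alpha=\frac{1-u}{1+u^2\kappa}.$$

**A law of large numbers under $R$.** Since $x_t+\gamma y_t=0$, recursion (10) shows that $p_te_t$ is a centered Gaussian random walk under $R$. It starts with variance $1$ and has increments of variance $1+u^2\kappa$. Thus

$$\mathbb E_Re_t^2=\frac vt+O(t^{-2}),\qquad v=\frac{1+u^2\kappa}{(1+\gamma)^2}.$$

For $1\le s\le t$ we have $\mathbb E_Re_se_t=O(1/t)$. By Gaussianity, $\operatorname{Cov}_R(e_s^2,e_t^2)=2(\mathbb E_Re_se_t)^2=O(t^{-2})$. The sum $\sum_{t<T}e_t^2$ therefore has mean $v\log T+O(1)$ and variance $O(\log T)$. So it equals $(v+o_p(1))\log T$.

**Likelihood ratios.** We have $1-\alpha=u(1+\gamma)/(1+u^2\kappa)$ and $\kappa(1-u)^2+(1+\gamma)^2=(1+\kappa)(1+u^2\kappa)$. Direct substitution gives

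$$v(\gamma^2\alpha^2+\kappa\alpha^2)=\frac{\kappa(1-u)^2}{(1+\gamma)^2},\qquad v\big(\gamma^2\alpha^2+\kappa(1-\alpha)^2\big)=\frac{\kappa(1+\kappa)u^2}{(1+\gamma)^2}.$$

Summing over coordinates in (12), we obtain, in $R$-probability,

$$\frac1{\log T}\log\frac{dR}{dP_{\theta^*}}\to a(u),\qquad \frac1{\log T}\log\frac{dR}{dQ_{\theta^*}}\to b(u).\tag{13}$$

Let $\Omega_T$ be the event that these two likelihood ratios are at most $T^{a(u)+\varepsilon}$ and $T^{b(u)+\varepsilon}$, respectively. Splitting $\Omega_T$ according to the decision of any test gives

$$R(\Omega_T)\le T^{a(u)+\varepsilon}P_{\theta^*}(\text{alarm})+T^{b(u)+\varepsilon}Q_{\theta^*}(\text{no alarm}).$$

The left side does not depend on the test and tends to $1$. ∎

### A.4 Proof of Theorem 3

We work in canonical coordinates. Put

$$L_n=\frac12\sum_l\sum_{t=1}^{n-1}\log\Big(1+\frac{\gamma_l}{p_{t,l}}\Big)=\ell\log n+O(1),\qquad \ell=\frac12\sum_l\frac{\gamma_l}{1+\gamma_l}.$$

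The definitions give $(1-u)z=a(u)$ and $\ell-uz=b(u)$. The proof rests on an exact identity whose value is the same for all attacks.

**Lemma 1.** For every attack and every probability density $g$ on $\mathbb R^d$,

$$\int\mathbb E_{Q_\theta}\big[g(X_0)e^{-uZ_n(\theta)}\big]\,d\theta=e^{-L_n}.\tag{14}$$

Moreover, $\mathbb E_{P_\theta}e^{(1-u)Z_n(\theta)}=1$ for every $\theta$.

*Proof.* Condition on the seed. By induction on $t$, both $\tilde\theta^t$ and $Y_t$ are functions of $X_0,\dots,X_{t-1}$ that do not depend on $\theta$.

Let $\phi_p$ be the $\mathcal N(0,1/p)$ density, and let $\Delta_t(\theta)$ be the summand of (8) for one coordinate. Put $m'_t=(p_tm_t+\gamma Y_t)/(p_t+\gamma)$. Completing squares and using (10),

$$\phi_{p_t}(\theta-m_t)\,e^{-u\Delta_t(\theta)}=(1+\gamma/p_t)^{-1/2}\,\phi_{p_t+\gamma}(\theta-m'_t),$$

$$\phi_{p_t+\gamma}(\theta-m'_t)\,\phi_1(X_t-\theta)=\phi_{(p_t+\gamma)/p_{t+1}}(X_t-m'_t)\,\phi_{p_{t+1}}(\theta-m_{t+1}).$$

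Start from $\phi_1(X_0-\theta)=\phi_{p_1}(\theta-m_1)$ and apply these identities for $t=1,\dots,n-1$ in every coordinate. The left side of (14) becomes the Lebesgue integral over $(X_0,\dots,X_{n-1},\theta)$ of

$$e^{-L_n}g(X_0)\prod_l\Big[\phi_{p_{n,l}}(\theta_l-m_{n,l})\prod_{t=1}^{n-1}\phi_{(p_{t,l}+\gamma_l)/p_{t+1,l}}(X_{t,l}-m'_{t,l})\Big].$$

Each $m'_t$ depends only on $X_0,\dots,X_{t-1}$. Integrating in the order $\theta,X_{n-1},\dots,X_0$ proves (14).

For the second claim, observe that

$$\phi_\kappa(Y_t-\theta)\,e^{\Delta_t(\theta)}(1+\gamma/p_t)^{-1/2}=\phi_{\kappa p_t/(p_t+\gamma)}(Y_t-m_t).$$

The right side is a probability density in $Y_t$ that does not involve $\theta$. So $e^{Z_n(\theta)-L_n}dP_\theta$ is the law of $(X_0,(X_t,Y_t)_{1\le t<n})$ under the attack that draws $Y_t$ from this density. Applying (14) to that attack yields

$$\int\mathbb E_{P_\theta}\big[g(X_0)e^{(1-u)Z_n(\theta)}\big]\,d\theta=1.$$

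Now $Z_n(\theta)$ is a function of the noises $X_t-\theta$ and $Y_t-\theta$ alone, and their law under $P_\theta$ does not depend on $\theta$. For fixed noises, $g(X_0)$ integrates to $1$ over $\theta$. Tonelli's theorem gives the claim. ∎

**Replacing $\theta^*$ by $\bar X_T$.** Let $\mathcal E=\{\sqrt T\,|\bar X_T-\theta^*|_J\le\log T\}$. Its complement has probability at most $Ce^{-c\log^2T}$, under $P_{\theta^*}$ and under every attack. On $\mathcal E$ we have $\sqrt n\,|\bar X_T-\theta^*|_J\le1/\log T$. If in addition the second condition of (9) fails, then

$$|Z_n(\bar X_T)-Z_n(\theta^*)|=\frac{n-1}2\Big||\bar Y_n-\bar X_T|_K^2-|\bar Y_n-\theta^*|_K^2\Big|\le C.\tag{15}$$

**False alarms.** Under $P_{\theta^*}$, the vector $\sqrt n(\bar Y_n-\bar X_T)$ is centered Gaussian with bounded covariance. So the second condition of (9) has probability at most $Ce^{-c\log^2T}$. By (15), Lemma 1 and Markov's inequality,

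$$P_{\theta^*}(\text{alarm})\le P_{\theta^*}\big(Z_n(\theta^*)>z\log T-C\big)+Ce^{-c\log^2T}\le C'T^{-a(u)}.$$

**Misses.** Take $g$ uniform on $\{|x|_J\le\log T\}$. For $\theta^*\in B$, the variable $X_0$ falls outside this ball with probability at most $Ce^{-c\log^2T}$. On $\mathcal E$, the absence of an alarm implies $Z_n(\theta^*)\le z\log T+C$, by (15). Hence (14) gives

$$\int_BQ_{\theta^*}(\text{no alarm})\,d\theta^*\le C(\log T)^d\,T^{uz}e^{-L_n}+Ce^{-c\log^2T}=T^{-b(u)+o(1)},$$

uniformly over attacks. ∎

### A.5 Proof of Corollary 1

Sufficiency is Theorem 3. For necessity, note that $a(\cdot)$ decreases strictly and continuously to $a(1)=0$, while $b(\cdot)$ increases continuously from $b(0)=0$.

Let $(a,b)$ be achievable, and take $u$ with $a(u)<a$. For small $\varepsilon>0$, Theorem 2 gives $\liminf_TT^{b(u)+\varepsilon}Q_{\theta^*}(\text{no alarm})\ge1$ for every $\theta^*$. Fatou's lemma on $B$ then gives $b\le b(u)$.

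If $a\ge a(0)$, letting $u\downarrow0$ contradicts $b>0$. So $a=a(u_0)$ for some $u_0\in(0,1)$, and letting $u\downarrow u_0$ gives $b\le b(u_0)$.

For identical clients, every $\kappa_l$ equals $\kappa=M_K/M_J$, and

$$\sqrt{\frac{2a(u)}{d\kappa}}+\sqrt{\frac{2(1+\kappa)b(u)}{d\kappa}}=\frac{(1-u)+(1+\kappa)u}{1+u\kappa}=1.$$

This is the boundary of (1). ∎

### A.6 Proof of Theorem 4

The agnostic attack has law $\hat Q=\mathsf L(0,\hat e)$, where $\hat e_t=\hat m_t-\theta^*$ is bounded. Under any $\mathsf L(x,y)$, let $\xi_{i,t}$ denote the centered upload noises and put $\nu_t=\sum_{j\in J}w_j\xi_{j,t}$. Then $G_t=H_J(\theta^*-\tilde\theta^t+x_t)+\nu_t$, and

$$\tilde\theta^{t+1}-\theta^*=(I-H)(\tilde\theta^t-\theta^*)+H_Jx_t+H_Ky_t+\sum_iw_i\xi_{i,t}.\tag{16}$$

**Consistency of the regression.** We show that $\hat H_t\to H_J$ and $\hat\Gamma_t\to\Gamma_J$ almost surely, under both $\hat Q$ and the law $R$ of Appendix A.3. The argument is a simple case of that of Lai and Wei (1982).

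Under both laws, the sequence $(x_t,y_t)$ is bounded almost surely and in $L^2$, and $x_t\to0$ almost surely. Since $\|I-H\|<1$, recursion (16) shows that $\tilde\theta^t$ is bounded in $L^2$. By Young's convolution inequality, it also shows that $t^{-1}\sum_{s<t}|\tilde\theta^s|^2$ is bounded almost surely.

Let $\hat C_t$ denote empirical covariance over rounds $s<t$. The strong law for $L^2$-bounded martingale differences gives $\hat C_t(\nu,\tilde\theta)\to0$. The Cauchy–Schwarz inequality gives $\hat C_t(x,\tilde\theta)\to0$.

Next write $\tilde\theta^{s+1}=\psi_s+\nu_s$, where $\nu_s$ is independent of $\mathcal F_s$ and $\psi_s$ jointly. The same strong law gives $\hat C_t(\nu,\psi)\to0$. Hence $\hat C_t(\tilde\theta,\tilde\theta)\succeq\Gamma_J-o(1)I$. It follows that

$$\hat H_t=H_J-\hat C_t(H_Jx+\nu,\tilde\theta)\,\hat C_t(\tilde\theta,\tilde\theta)^{-1}\to H_J.$$

Up to centering, the residuals are $\nu_s+H_Jx_s+(\hat H_t-H_J)\tilde\theta^s$. So $\hat\Gamma_t\to\Gamma_J$.

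Consequently $\hat\Lambda_t\to\Lambda$, where $\Lambda=\operatorname{diag}(\gamma_l/(1+\gamma_l))$ in canonical coordinates. Its operator norm for $|\cdot|_K$ is some $q<1$. We also have

$$\hat X_t-\bar X_t=(\hat H_t^{-1}-H_J^{-1})\bar G_t,\qquad \bar G_t=H_J(\bar X_t-\bar\theta_t).\tag{17}$$

**Convergence.** Under $\hat Q$, almost surely $\bar X_t\to\theta^*$ and $\bar G_t$ is bounded. So $\hat X_t\to\theta^*$ by (17). Also, $\bar Y_t-\theta^*$ is the average of $\hat e_1,\dots,\hat e_{t-1}$ plus $o(1)$. The projection is nonexpansive and fixes $\theta^*$, so

$$\limsup_t|\hat e_t|_K\le q\limsup_t|\hat e_t|_K.$$

Since $\hat e_t$ is bounded, it tends to $0$ almost surely and in $L^2$. The last part of Appendix A.2 now proves (7).

**Stealth.** Under $R$ we have $\|e_t\|_{L^2}=O(t^{-1/2})$. By Minkowski's inequality, $\bar X_t-\theta^*$ and $\bar Y_t-\theta^*$ are $O(t^{-1/2})$ in $L^2$. Averaging (16) gives

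$$H(\bar\theta_t-\theta^*)=\frac{\theta^0-\tilde\theta^t}t+\frac1t\sum_{s<t}\Big(H_Jx_s+H_Ky_s+\sum_iw_i\xi_{i,s}\Big),$$

so the same bound holds for $\bar\theta_t-\theta^*$. Thus $\omega_t=|\bar G_t|+|\bar Y_t-\bar X_t|$ satisfies $\mathbb E_R\omega_t^2=O(1/t)$. Both vectors are Gaussian under $R$, so $\mathbb E_R\omega_t^4=O(t^{-2})$ and $\omega_t\to0$ almost surely.

By (4), $m_t=(I-\Lambda_t)\bar X_t+\Lambda_t\bar Y_t$ with deterministic $\Lambda_t\to\Lambda$. Before projection, the agnostic estimate differs from $m_t$ by

$$(I-\hat\Lambda_t)(\hat X_t-\bar X_t)+(\hat\Lambda_t-\Lambda_t)(\bar Y_t-\bar X_t).$$

By (17), this has norm $o(1)\,\omega_t$ almost surely. Since $m_t\to\theta^*$ and $|\theta^*|_K<r$, the projection is eventually inactive. Therefore

$$\sum_{t<T}|\hat e_t-e_t|_K^2=o_p(\log T).$$

By the triangle inequality, replacing $e$ by $\hat e$ as the reference shift in (12) changes $\sqrt{\mathcal A_T}$ by $o_p(\sqrt{\log T})$. So (13) holds with $\hat Q$ in place of $Q_{\theta^*}$, and we conclude as in Appendix A.3. ∎

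### A.7 Proof of Theorem 5

**Convergence.** Since $\mathbb Em_\infty=\theta^*$, the proof of (6) is unchanged. Iterating (11) from round $T_\tau$ expresses $\tilde\theta^t-\theta^*$ as the sum of three terms:

- the vector $H^{-1}H_K(m_\infty-\theta^*)$;
- an independent noise term, whose covariance tends to $\mathcal V(H,\Gamma)$;
- a remainder that vanishes in $L^2$.

This gives the stated covariance. By Appendix A.2, $\operatorname{Cov}(m_\infty)=\operatorname{Cov}(m_{T_\tau})+\tau^2I\to0$ as $\tau\to0$.

**Detection.** The miss bound is Theorem 3 at horizon $T'$. Under any tolerated honest law $P'$, the $Y_t$ are iid with mean $\theta^*+\delta$, where $|\delta|_K\le C\tau$. The likelihood ratio of $(X_t,Y_t)_{t<T'}$ with respect to $P_{\theta^*}$ has $s$-th moment

$$\exp\big(s(s-1)T'|\delta|_K^2/2\big)\le e^{Cs^2}.$$

Hölder's inequality gives $P'(\text{alarm})\le e^{Cs}P_{\theta^*}(\text{alarm})^{1-1/s}$. Taking $s=\sqrt{\log T'}$ proves the false-alarm bound.

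**Stealth.** If $T\le T_\tau$, Theorem 2 applies directly. Otherwise $T'=T_\tau$, and we compare three joint laws of $m_\infty$ and the uploads.

- $\bar Q$ is the law under the attack.
- Under $\bar P$, the vector $m_\infty$ is uniform on the ball of radius $\tau$ around $\theta^*$, and every $k\in K$ is honest with optimum $m_\infty$.
- Under $\bar R$, the vector $m_\infty$ has the same uniform law, and the first $T'$ rounds independently follow $R$. Afterwards, every $k\in K$ is honest with optimum $m_\infty$.

Given $m_\infty$ and the first $T'$ rounds, the later rounds have the same law in all three cases. They therefore cancel from the likelihood ratios.

Given $m_\infty$, the ratio $d\bar R/d\bar P$ is (12) with $x'_t=0$ and $y'_t=m_\infty-\theta^*$. Since $T'|m_\infty-\theta^*|_K^2\le C$, this changes $\sqrt{\mathcal A_{T'}}$ by $O(1)$.

The ratio $d\bar R/d\bar Q$ is $dR/dQ_{\theta^*}$ multiplied by the ratio of the uniform and Gaussian densities of $m_\infty$. The logarithm of this factor is

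$$O(1)+\frac{|m_\infty-m_{T'}|^2}{2\tau^2}=O_p(1),$$

because $\mathbb E_R|e_{T'}|^2=O(1/T')=O(\tau^2)$.

Thus (13) holds for $\bar R,\bar P,\bar Q$ with $\log T'$ in place of $\log T$. Finally, $\bar P(\text{alarm})$ is at most the worst-case false-alarm probability. The last step of Appendix A.3 completes the proof. ∎

## B Complete proofs for FedProx

Put $B_i=A_i+\mu I$ and $s_i=EM_i/S$. Starting from the received model $\theta$, local training follows

$$d\vartheta=-\lambda\big[A_i(\vartheta-\theta_i^*)+\mu(\vartheta-\theta)\big]\,ds+\frac{\lambda}{\sqrt S}\,\sigma_i\,dW_s,\qquad \sigma_i\sigma_i^\top\succ0.$$

Solving this linear equation shows that $\vartheta(s_i)$ is Gaussian, with mean

$$\theta-B_i^{-1}(I-e^{-\lambda B_is_i})A_i(\theta-\theta_i^*)$$

and covariance

$$\Gamma_i=\frac{\lambda^2}S\int_0^{s_i}e^{-\lambda B_is}\sigma_i\sigma_i^\top e^{-\lambda B_is}\,ds\succ0.$$

The matrices $A_i$ and $B_i$ commute, so the matrix $H_i$ of Corollary 2 is symmetric with eigenvalues in $(0,1)$. The upload therefore has the form (2), which is the only property of local training used in Appendix A. Taking $\mu=0$ recovers FedAvg. ∎
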